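# Generic Identification of Rewards and Beliefs from an Exact Softmax Policy-Gradient Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning usually treats the demonstrator's model of the world as known, because an expert's beliefs and reward cannot be told apart. We show that they generically can be told apart when the demonstrator is learning by policy gradient.

Consider a finite discounted MDP with $S\ge2$ states and at least three actions. The learner follows the exact gradient with a known softmax policy class, either tabular or a sufficiently expressive network from a family that includes tanh networks. The observer sees the policy parameters. She knows neither the transitions, the discount factor, the initial distribution, any reward features, nor the learning rates.

For almost every MDP, initialization and learning rate, $S+2$ updates determine the reward up to scale and shaping, together with the occupancy measure that the learner's model assigns to every policy, while $S$ updates do not. When there are more actions than states, $S+1$ updates suffice and the reward has a closed form. The key step is that, for almost every run, the successive policies are algebraically independent.

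## 1 Introduction

Inverse Reinforcement Learning (IRL) [17] seeks the reward that accounts for an agent's behavior. Behavior also depends on what the agent believes its actions will do. An expert does not allow the two to be separated: a full-support policy $\pi$ is entropy-regularized optimal for the reward $\log\pi$ under every transition kernel and every discount factor [19, 22].

The usual remedy is to assume that the agent plans with the true dynamics and a known discount factor. This fails for a robot trained in a private simulator, or for a person who misjudges a risk. Such errors can change the inferred reward substantially [23].

Jacq et al. [14] proposed observing an agent while it learns, a setting they called Learning from a Learner (LfL). Ramponi, Drappo and Restelli [18] considered a learner that follows the policy gradient. Their algorithm, LOGEL, regresses the updates on the Jacobians of the feature expectations. It needs known reward features, and it computes the Jacobians in the learner's own environment with the learner's discount factor. Its analysis also assumes that the visited policies make the regression nonsingular.

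In this paper we show that identification from exact updates needs none of these inputs. There are two obstacles. First, an update reveals only the product of a believed visitation frequency and an advantage, so a state thought to be rare resembles a state where little is at stake. Second, the observer cannot choose experiments. She sees one deterministic path, selected by the objective she is trying to find.

Section 3 defines the setting. Section 4 treats the second obstacle: for expressive softmax classes and objectives that depend on every state, almost every run visits algebraically independent policies. Section 5 treats the first. It gives an explicit condition under which the ranking of policies separates reward from beliefs. It then proves that, generically and with at least three actions, the number of updates needed is $S+1$ or $S+2$. Proofs are in Appendix A.

## 2 Preliminaries

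Fix $S\ge2$ states and $K\ge2$ actions, and put $D=S(K-1)$. Let $\Pi$ be the set of stationary policies and $\Pi^\circ$ the set of those with full support. A policy has $D$ free coordinates. For $w\in\mathbb R^{S\times K}$ we write $w_s=w(s,\cdot)$. A state function $\lambda\in\mathbb R^S$ acts by $(\lambda w)_s=\lambda(s)w_s$ and is identified with $\lambda\mathbf 1$.

A **model** is an MDP $\mathcal M=(P,\gamma,\mu,r)$ with $\gamma\in[0,1)$ and $r\in\mathbb R^{S\times K}$. Its occupancy measures and normalized return are

$$d^\pi=(1-\gamma)\,\mu\,(I-\gamma P_\pi)^{-1},\qquad x^\pi(s,a)=d^\pi(s)\pi(a|s),\qquad J(\pi)=\langle x^\pi,r\rangle .$$

We require all states to be reachable, meaning $d^\pi>0$ on $\Pi^\circ$. A model has $S^2K+S$ free coordinates, and "almost every model" refers to Lebesgue measure on them. The advantage $A^\pi=r+\gamma PV^\pi-V^\pi$ is *centered* for $\pi$, that is, $\langle\pi_s,A^\pi_s\rangle=0$ for all $s$. The policy gradient theorem [25] reads

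$$\mathrm dJ(\pi)[h]=\langle h,\;d^\pi A^\pi\rangle\qquad\text{whenever }\textstyle\sum_a h(s,a)=0\text{ for all }s. \tag{1}$$

The **shaping terms** [16] form the space $W_0=\{\gamma P\Phi-\Phi:\Phi\in\mathbb R^S\}$, which has dimension $S$ and contains $\mathbf 1$. We put $W=W_0+\mathbb Rr$. Every advantage lies in $W$.

A **rational objective** is a ratio of real polynomials in $\pi$ whose denominator has no zero on $\Pi$. The return of a model is one. So are returns with finitely many hidden states, returns with finite-memory rewards, and polynomial functions of $x^\pi$. We say that *every state matters* for $J$ if there is no $s$ such that $J$ is independent of $\pi_s$.

A **softmax class** $\Pi_\Theta=\{\pi_\theta\}$ specifies the $D$ logits $\log\frac{\pi_\theta(a|s)}{\pi_\theta(a_0|s)}$, for $a$ different from a reference action $a_0$, as

$$f(\theta)=H(\varphi)\beta,\qquad\theta=(\beta,\varphi)\in\mathbb R^n .$$

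We make two assumptions on the matrix $H$:

- Its entries are computed from $\varphi$ and real constants by a finite circuit. The gates are $+,-,\times,\exp$, division by a nowhere vanishing function, and the square root of an everywhere positive function.
- It satisfies $\|H(\varphi)\|\le C(1+\|\varphi\|)$ for some constant $C$.

The class is *log-linear* if $H$ is constant. It is *complete* if $H(\varphi)$ has rank $D$ for some $\varphi$.

Tabular softmax is complete. So is a tanh or sigmoid network of any depth with a linear output for each action, provided that its last hidden layer can map the $S$ states to linearly independent vectors. ReLU networks are not covered.

## 3 Inverse Reinforcement Learning from a learner with unknown beliefs

There are two agents:

- a *learner*, who has a rational objective $J$, typically the return of her own model;
- an *observer*, who knows the policy class and sees $\theta_1,\dots,\theta_{m+1}$.

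The learner's model need not describe any real environment. She updates by

$$\theta_{t+1}=\theta_t+\alpha_t\nabla_\theta J(\pi_{\theta_t})=\theta_t+\alpha_t\nabla f(\theta_t)^{\top}g(\pi_t),\qquad\alpha_t>0. \tag{2}$$

Here $\pi_t=\pi_{\theta_t}$, and $g(\pi)\in\mathbb R^D$ is the gradient of $J$ with respect to the logits. It is a rational function of $\pi$. For a model, $g(\pi)(s,a)=\pi(a|s)d^\pi(s)A^\pi(s,a)$.

A statement about $m$ updates holds for **almost every run** if it holds in both of the following senses: for Lebesgue-almost every $(\theta_1,\alpha)$ when $\alpha_t\equiv\alpha$, and for Lebesgue-almost every $(\theta_1,\alpha_1,\dots,\alpha_m)$. The rates need not be small.

An objective $J'$ **explains** the first $m$ updates if (2) holds for $t\le m$ with $J'$ and some positive rates $\alpha'_t$. In a complete class, $\det H(\varphi_t)H(\varphi_t)^\top$ is an analytic function of the run, and setting the rates to zero shows that it is not identically zero. For almost every run, therefore, $\nabla f(\theta_t)$ has rank $D$ and the observer can compute $\alpha_tg(\pi_t)$. In that case $J'$ explains the updates exactly when

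$$\mathrm dJ'(\pi_t)\ \text{ is a positive multiple of }\ \mathrm dJ(\pi_t),\qquad t=1,\dots,m. \tag{3}$$

**Definition 3.1.** Two models are *equivalent* if $x'^\pi=x^\pi$ for every $\pi$ and $J'=cJ+b$ for some $c>0$ and $b\in\mathbb R$.

Given the first condition, the second says that $r'\in cr+W_0$ (Lemma A.2). Equivalent models thus predict the same consequences for every policy, and have the same reward up to scale and shaping.

**Remark 3.2.** Equivalent models generate the same runs once the rates are rescaled, so nothing finer can be identified. In particular, by *beliefs* we mean the map $\pi\mapsto x^\pi$, and not $P$, $\gamma$ and $\mu$ separately.

## 4 Learning from a single gradient path

### 4.1 The policies are in general position

We say that $J$ has *no flat direction* in the class if the following holds for almost every $\varphi$: whenever $\beta\mapsto J(\pi_{(\beta,\varphi)})$ is invariant under all translations along a vector $v$, we have $H(\varphi)v=0$.

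**Theorem 4.1.** *Let $J$ be a rational objective with no flat direction in a softmax class. Let $Q$ be a real polynomial in $m$ policies that is not identically zero on $\Pi_\Theta^m$. Then $Q(\pi_1,\dots,\pi_m)\ne0$ for almost every run.*

**Corollary 4.2.** *Suppose that the class is complete and that every state matters for the rational objective $J$. Fix $m$ and a countable field $\mathbb K\subset\mathbb R$. For almost every run, the $mD$ free coordinates of $\pi_1,\dots,\pi_m$ are algebraically independent over $\mathbb K$.*

A constant-rate run has only $n+1$ degrees of freedom, whereas $m$ is arbitrary. Even so, no polynomial identity distinguishes its policies from $m$ independent random ones.

**Remark 4.3.** The result is false for gradient flow. In a four-armed bandit with one parameter per arm, the flow moves the vector $(e^{-\theta_a})_a$ only along $r$ and $\mathbf 1$. Any four policies on a flow line therefore satisfy $\det\big(1/\pi_t(a)\big)_{t,a}=0$.

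### 4.2 Recovering the objective

We first return to the setting of [18], with reward $\omega^\top\phi$, a known model, and feature expectations $\psi$.

**Corollary 4.4.** *Suppose that the class is log-linear and that the return has no flat direction. For almost every run, the matrix obtained by stacking $\nabla_\theta\psi(\theta_1),\dots,\nabla_\theta\psi(\theta_m)$ has the largest rank attained by any $m$ parameter vectors.*

With exact Jacobians, the regression of LOGEL is therefore nonsingular whenever some freely chosen design of the same size would be. The next theorem needs neither the model nor the features.

**Theorem 4.5.** *Suppose that the class is complete and that every state matters for the rational objective $J$.*

*(a) Let $J$ be the return of a model. For almost every run, every model that explains the first $S^2K+S+1$ updates ranks all policies exactly as $J$ does.*

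*(b) Let $\{J_\xi:\xi\in\Xi\subset\mathbb R^p\}$ be given by a ratio of two fixed polynomials in $(\xi,\pi)$, with a denominator that has no zero on $\Xi\times\Pi$. For almost every constant-rate run, every $J_\xi$ that explains the first $p+2$ updates with a constant rate equals $cJ+b$ with $c>0$.*

*(c) For almost every constant-rate run, every rational objective that explains all the updates with a constant rate equals $cJ+b$ with $c>0$.*

The objective need not be generic here. Part (c) places no bound on the number of hidden states or on the memory of the reward.

## 5 Learning rewards and beliefs

### 5.1 Recovering the model from the ranking

Even the whole function $J$ may confound beliefs and reward. If actions do not affect transitions, then $d^\pi$ does not depend on $\pi$, and $J$ involves only the product $d^\pi r$. The following conditions rule this out. For $w\in\mathbb R^{S\times K}$ let $E_w=\{\lambda w:\lambda\in\mathbb R^S\}$.

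- **(R)** There are $w,v\in W$ with $\dim(W+E_w+E_v)=3S-1$.
- **(C)** The only state functions in $W$ are the constants.

**Theorem 5.1.** *Let $\mathcal M$ be a model that satisfies (R) and for which every state matters. Let $\mathcal M'$ be any model with the same ranking of policies. Then there is a positive state function $\kappa\in W$ such that*

$$x'^\pi=\frac{\kappa x^\pi}{\langle\kappa,x^\pi\rangle}\quad\text{for all }\pi,\qquad\text{and}\qquad\kappa r'\in W .$$

*If (C) also holds, then $\mathcal M'$ is equivalent to $\mathcal M$. For $K\ge3$, almost every model satisfies (R) and (C).*

**Remark 5.2.** Condition (C) is necessary when $\gamma>0$ and $P>0$. If it fails, take a nonconstant state function $\kappa\in W$ close to $\mathbf 1$. Keep $\gamma$ and $\mu$, put $r'=r/\kappa$, and define $P'$ by

$$\gamma P'(\cdot|s,a)+(1-\gamma)\mu-\delta_s=\big(\gamma P(\cdot|s,a)+(1-\gamma)\mu-\delta_s\big)/\kappa(s),$$

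where $\delta_s$ is the point mass at $s$. Then $x'^\pi\propto\kappa x^\pi$, so the models are inequivalent. However, $J'=J/(a+bJ)$ with $a$ close to $1$, so the ranking is unchanged. This is the fractional-linear ambiguity of Bolker's decision theory [5]. It arises, for example, when the reward depends only on the state.

### 5.2 The number of updates

The following is our main result. The competing models in it are arbitrary, and need not be generic or close to the true one.

**Theorem 5.3.** *Let $K\ge3$ and let the class be complete. For almost every model $\mathcal M$, and then for almost every run:*

*(a) Every model that explains the first $S+2$ updates is equivalent to $\mathcal M$.*

*(b) The models that explain the first $S+1$ updates form finitely many equivalence classes.*

*(c) Infinitely many pairwise inequivalent models produce the first $S$ updates, with the same learning rates.*

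*(d) There is an estimator, depending only on the policy class, with the following property. For all small enough $\varepsilon$, given $\theta_1,\dots,\theta_{S+3}$ up to error $\varepsilon$, it returns a model within distance $C\varepsilon$ of a model equivalent to $\mathcal M$. The constant $C$ and the threshold on $\varepsilon$ depend on the model and the run.*

The count depends neither on the number of actions nor on the size of the network.

**Remark 5.4.** For tabular softmax the estimator needs only the logits, since $f(\theta_{t+1})-f(\theta_t)=\alpha_tHH^\top g(\pi_t)$. Suppose that the observer sees $L$ independent trajectories of each policy, in any environment where every state is visited with positive probability. First-visit action frequencies estimate the logits with error $O_P(L^{-1/2})$. Reward and beliefs are then recovered at the same rate.

### 5.3 A closed form for many actions

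From $\alpha_tg(\pi_t)$ the observer obtains $U_t=\alpha_td^{\pi_t}A^{\pi_t}$. The entries for $a_0$ follow from centering.

> **Algorithm 1**
>
> **Require:** $U_1,\dots,U_{S+1}$.
> 1. For each state $s$, solve $\sum_{t=1}^{S+1}c_t(s)\,U_t(s,\cdot)=\mathbf 1$ for the scalars $c_t(s)$.
> 2. Set $\hat d_t(s)=c_t(s)^{-1}\big/\sum_u c_t(u)^{-1}$.
> 3. Return $\hat d_1,\dots,\hat d_{S+1}$ and $\hat r=U_1/\hat d_1$.

**Theorem 5.5.** *Let the class be complete and let $\gamma>0$. Suppose that, for every $s$, the $K\times(S+1)$ matrix with rows $\big(P(\cdot|s,a),\,r(s,a)\big)$ has rank $S+1$. For almost every run, Algorithm 1 is well defined and returns $\hat d_t=d^{\pi_t}$ and $\hat r\in\alpha_1r+W_0$. Moreover, every model that explains the first $S+1$ updates is equivalent to $\mathcal M$.*

When $K>S$, almost every model satisfies the hypothesis. By Theorem 5.3(c), the generic number of updates needed is then exactly $S+1$.

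## 6 Related Works

The closest work is [18], whose update rule we adopt. It builds on the LfL setting of [14]. Guo et al. [11] estimate bandit rewards from a single run of a low-regret algorithm. Abdel Sadek et al. [1] prove guarantees and impossibility results for no-regret and asymptotically Boltzmann learners. These works do not address a learner whose model of the dynamics is private.

For experts in known environments, Cao et al. [7] characterize reward ambiguity and resolve it using several environments or discount factors. The confounding of preferences with beliefs is classical in econometrics [22] and is surveyed in [19]. Armstrong and Mindermann [2] treat the analogous confounding with an unknown planner. Herman et al. [13] fit reward and believed dynamics jointly by maximum likelihood.

Another line of work recovers an agent's model from its behavior or values on *known* rewards or goals [4, 15, 20, 21]. Here there is a single reward, and it is unknown. We are not aware of an earlier theorem identifying both reward and beliefs from one learning run, or of an earlier form of Theorem 4.1.

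Several ideas in the proofs come from elsewhere. Theorem 4.1 rests on Ax's functional version of Schanuel's conjecture [3]. The dimension count in Theorem 4.5 follows Sontag [24], who assumes freely chosen experiments. The passage from parallel gradients to equal rankings through connected level sets appears in Bhamidipaty et al. [8].

The first part of the proof of Theorem 5.1 solves a projective reconstruction problem, with states as cameras and advantages as scene points. Hartley and Schaffalitzky [12] solved that problem for generic cameras, and Ito et al. [10] gave an algebro-geometric proof. We give a direct argument under the explicit condition (R).

## 7 Conclusions

With at least three actions and a complete softmax class, $S+2$ exact gradient updates generically reveal a learner's reward and beliefs, up to the equivalence that no run can resolve. The underlying reason is that her policies are as informative, for algebraic questions, as independently drawn ones.

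The results concern identification and local stability. We do not bound the constant in Theorem 5.3(d), and it may be large. For $3\le K\le S$, we leave open whether $S+1$ updates give uniqueness and whether recovery is possible in polynomial time. Learners with substantial gradient noise are not covered.

## Broader impact

Separating what an agent wants from what it believes can keep an assistant from treating a mistake as a preference. The same results show that, in the idealized setting studied here, a few consecutive checkpoints disclose information about a private reward and a private simulator.

## A Proofs and derivations

### A.1 Preliminaries

**Theorem A.1** (Ax [3, Theorem 3], for analytic functions). *Let $u_1,\dots,u_N$ be real-analytic functions on $\mathbb R^e$ such that no nontrivial rational linear combination of them is constant. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})\ \ge\ N+\operatorname{rank}\Big(\frac{\partial u_i}{\partial x_j}\Big),$$

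*where the rank is the generic rank.*

We also use three groups of standard facts. For the third, see [6, 9].

**(F1)** The zero set of a nonzero real-analytic function on $\mathbb R^e$ has measure zero.

**(F2)** Rational functions over $\mathbb Q$ are algebraically independent if their Jacobian has full row rank at some point, or if their joint image has nonempty interior. Their values at a point with algebraically independent coordinates are then algebraically independent too.

**(F3)** Consider semialgebraic sets and maps defined over a field $\mathbb K\subset\mathbb R$.

- Images and closures are again semialgebraic over $\mathbb K$, and do not have larger dimension. The frontier $\overline Z\setminus Z$ of a nonempty set $Z$ has smaller dimension than $Z$.
- A point of a set of dimension $e$ has transcendence degree at most $e$ over $\mathbb K$. Countable sets are finite.
- A surjective map has a semialgebraic section over $\mathbb K$.
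- The domain of a map splits into finitely many $C^1$ submanifolds, defined over $\mathbb K$, on each of which the map is $C^1$.

**Lemma A.2.** *For any model:*

*(a) $\langle x^\pi,\;cr+\gamma P\Phi-\Phi\rangle=cJ(\pi)-(1-\gamma)\langle\mu,\Phi\rangle$.*

*(b) If $w\in W$ is centered for $\pi$, then $w$ is a multiple of $A^\pi$.*

*(c) $J$ is constant if and only if $r\in W_0$. Otherwise $\dim W=S+1$ and $\mathrm dJ$ vanishes nowhere on $\Pi^\circ$.*

*(d) Suppose that every state matters. Then there are an open ball $O\subset W$ and a smooth map $w\mapsto\pi(w)\in\Pi^\circ$ on $O$, constant along rays, such that $w$ is centered for $\pi(w)$. In particular, the advantages span $W$.*

*Proof.* Part (a) is the flow equation for $x^\pi$.

For (b), write $w=cA^\pi+\gamma P\Phi-\Phi$. Averaging over actions gives $(\gamma P_\pi-I)\Phi=0$, so $\Phi=0$.

For (c), if $r\in W_0$ then $J$ is constant by (a). If $\mathrm dJ(\pi)=0$ at some $\pi\in\Pi^\circ$, then $A^\pi=0$ by (1) and centering, so $r\in W_0$.

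For (d), each block $A^\pi_s$ is a nonzero rational function of $\pi$. Choose $\bar\pi\in\Pi^\circ$ at which all blocks are nonzero. Being centered, they are nonconstant, so there are vectors $h_s$ with zero sum and $\langle h_s,A^{\bar\pi}_s\rangle\neq0$. For $w\in W$ near $A^{\bar\pi}$ set

$$\pi(w)_s=\bar\pi_s-\frac{\langle\bar\pi_s,w_s\rangle}{\langle h_s,w_s\rangle}\,h_s .$$

This map has the stated properties. By (b), every element of $O$ is a multiple of an advantage. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Let $Y$ be the real span of the functions $f_1,\dots,f_D$ on $\mathbb R^n$. Write $Xy=\langle\nabla_\theta J,\nabla_\theta y\rangle$ and $F_\alpha(\theta)=\theta+\alpha\nabla_\theta J(\pi_\theta)$. Until the last step the rate is constant, and we regard $\theta_t=F_\alpha^{t-1}(\theta_1)$ as an analytic function of $(\theta_1,\alpha)\in\mathbb R^{n+1}$.

*Step 1: if $y\in Y$ is nonzero, then $X^jy\not\equiv0$ for every $j\ge1$.*

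Suppose that $X^jy\equiv0$. Since $J$ is bounded, $\int\|\dot\theta\|^2$ is bounded along any gradient flow line. By Cauchy–Schwarz, for $\tau\ge T$,

$$\|\theta(\tau)-\theta(T)\|^2\le(\tau-T)\int_T^\tau\|\dot\theta\|^2 .$$

Hence the flow exists for all $\tau\ge0$. Taking $T$ large shows that $\|\theta(\tau)\|^2=o(\tau)$, and the growth bound on $H$ gives $y(\theta(\tau))=o(\tau)$. But $y(\theta(\tau))$ is a polynomial in $\tau$, so it is constant. Thus $Xy\equiv0$.

Write $y=c^\top f$. Since $y\ne0$, we can fix a $\varphi$ at which $H^\top c\neq0$ and the no-flat-direction property holds. For all $\beta$,

$$0=Xy=c^\top\Big[HH^\top+\sum_i(\partial_{\varphi_i}H)\,\beta\beta^\top(\partial_{\varphi_i}H)^\top\Big]\,g(\pi_{(\beta,\varphi)}).$$

The entries of $g(\pi_{(\beta,\varphi)})$ are ratios of finite linear combinations of functions $e^{\langle\lambda,\beta\rangle}$, with nowhere vanishing denominators. Clear these denominators. The functions $\beta^\nu e^{\langle\lambda,\beta\rangle}$ are linearly independent for distinct pairs $(\nu,\lambda)$, so the terms of polynomial degree zero vanish separately:

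$$c^\top HH^\top g(\pi_{(\beta,\varphi)})\equiv0 .$$

The left side is the derivative of $J$ in $\beta$ along $v=H^\top c$. Hence $HH^\top c=0$, which contradicts $H^\top c\ne0$.

*Step 2: if $v_0,\dots,v_{m-1}\in Y$ and $\sum_t v_t(F_\alpha^t\theta)$ is constant in $(\theta,\alpha)$, then every $v_t$ is zero.*

Suppose not. By invertibility of the Vandermonde matrix, there is a least $j\ge0$ such that $y=\sum_tt^jv_t\ne0$, where $0^0=1$. If $j=0$, setting $\alpha=0$ shows that $y$ is constant. It vanishes at $\beta=0$, which is a contradiction.

Let $j\ge1$. As a formal power series in $\alpha$, the operator $v\mapsto v\circ F_\alpha$ is $I+\mathcal N$ with $\mathcal N=\alpha X+O(\alpha^2)$. Its $t$-th power is $\sum_i\binom ti\mathcal N^i$. The coefficient of $\alpha^j$ in this power is therefore a polynomial in $t$ of degree at most $j$. Its coefficients are linear operators, and that of $t^j$ is $X^j/j!$.

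By minimality of $j$, the coefficient of $\alpha^j$ in $\sum_tv_t\circ F_\alpha^t$ is $X^jy/j!$. It must vanish, contradicting Step 1.

*Step 3: algebraic independence.*

Let $y_1,\dots,y_l$ be a $\mathbb Z$-basis of the additive group generated by $f_1,\dots,f_D$. Then $\pi_\theta=\mathcal R(e^{y_1(\theta)},\dots,e^{y_l(\theta)})$ for a rational map $\mathcal R$ that is regular on the positive orthant. By Step 2, the $ml$ functions $y_i(\theta_t)$ are linearly independent over $\mathbb Q$ modulo constants.

Let $\mathcal E$ be the finite set of functions of $(\theta_1,\alpha)$ consisting of:

- these $ml$ functions;
- the $n+1$ coordinates of $(\theta_1,\alpha)$;
- the arguments of all exponential gates in the circuits for $H(\varphi_1),\dots,H(\varphi_m)$.

Extend the $y_i(\theta_t)$ to a family $u_1,\dots,u_N\in\mathcal E$ that is a basis of the rational span of $\mathcal E$ modulo constants. Put

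$$\mathbb F=\mathbb R(\theta_1,\alpha,e^{u_1},\dots,e^{u_N}).$$

For every $u\in\mathcal E$, some positive integer power of $e^u$ is a constant times a Laurent monomial in the $e^{u_i}$. So $e^u$ is algebraic over $\mathbb F$.

All other gates are algebraic operations. By the chain rule, the partial derivatives of the nodes of a circuit lie in the field generated by its nodes. Induction along the circuits and along (2) now shows that every $\theta_t$ and every node is algebraic over $\mathbb F$. In particular, each $u_i$ is.

The Jacobian of $(u_1,\dots,u_N)$ has rank $n+1$, because the coordinates lie in their span modulo constants. Theorem A.1 gives $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge N+n+1$. This is the number of generators of $\mathbb F$, so they are algebraically independent. In particular, the $ml$ functions $e^{y_i(\theta_t)}$ are algebraically independent over $\mathbb R$.

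*Step 4: conclusion.*

Substituting $\mathcal R$ into each argument of $Q$ gives a nonzero rational function of $ml$ variables. By Step 3, $Q(\pi_1,\dots,\pi_m)$ is a nonzero analytic function of $(\theta_1,\alpha)$. With variable rates it is analytic in $(\theta_1,\alpha_1,\dots,\alpha_m)$, and its restriction to equal rates is nonzero. In both cases (F1) applies. ∎

**Proof of Corollary 4.2.** For almost every $\varphi$, the matrix $H(\varphi)$ has rank $D$, so $\beta$ can produce any logits. Hence $\Pi_\Theta=\Pi^\circ$.

Suppose that, at such a $\varphi$, $J$ is invariant along $v$ and $c=H(\varphi)v\ne0$. Use one redundant logit per state–action pair and put $c(s,a_0)=0$. Choose $s$ with $c_s$ nonconstant. Translate the logits by $\tau c$, and recall that $J$ is continuous on $\Pi$.

Letting $\tau\to+\infty$ shows that $J$ does not depend on the logit of $(s,a)$ if $a$ does not maximize $c_s$. Letting $\tau\to-\infty$ shows the same if $a$ does not minimize $c_s$. Every action is of one of these two kinds, so $s$ does not matter, a contradiction.

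Thus there is no flat direction. Apply Theorem 4.1 to the countably many nonzero polynomials over $\mathbb K$. ∎

**Proof of Corollary 4.4.** In a log-linear class, $\nabla_\theta\psi(\theta)$ is $H^\top$ times a rational function of $\pi_\theta$ with nonvanishing denominator. Apply Theorem 4.1 to the numerator of a largest minor that is not identically zero on $\Pi_\Theta^m$. ∎

**Lemma A.3.** *Let $J$ and $J'$ be returns of models, with $J$ nonconstant. Suppose that $\mathrm dJ$ and $\mathrm dJ'$ are linearly dependent at every point of $\Pi^\circ$, and positively proportional at one point. Then $J$ and $J'$ rank all policies in the same way.*

*Proof.* By Lemma A.2(c), neither differential vanishes on $\Pi^\circ$. So $\mathrm dJ'=c(\pi)\,\mathrm dJ$ with $c$ continuous and nowhere zero, hence positive.

The map $\pi\mapsto x^\pi$ is a diffeomorphism from $\Pi^\circ$ onto the convex set of positive solutions of the flow equations, and $J$ is linear in $x^\pi$. Any two points of a level set of $J$ are therefore joined by a smooth path in that level set. Along such a path $J'$ is constant.

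Thus $J'=\chi\circ J$ on $\Pi^\circ$, with $\chi'>0$. By continuity, the relation extends to $\Pi$ with $\chi$ strictly increasing. ∎

**Proof of Theorem 4.5.** Let $\mathbb K$ be the field generated by the coefficients of $J$ and of the family under consideration. Take a run as in Corollary 4.2.

Let $Q(\xi,\pi)$ be a polynomial over $\mathbb K$, and let $\xi\in\mathbb R^p$ satisfy $Q(\xi,\pi_t)=0$ for all $t\le m$. If $Q(\xi,\cdot)\not\equiv0$, each $\pi_t$ has transcendence degree at most $D-1$ over $\mathbb K(\xi)$. Then

$$mD\le\operatorname{trdeg}_{\mathbb K}\mathbb K(\xi,\pi_1,\dots,\pi_m)\le p+m(D-1),$$

so $m\le p$. Hence $m>p$ forces $Q(\xi,\cdot)\equiv0$. This holds for every $\xi$, even one chosen after seeing the run.

For (a), the parameters are the $S^2K+S$ coordinates of the competing model. By (3), the $2\times2$ minors of $(\mathrm dJ,\mathrm dJ')$ vanish at each $\pi_t$. Applying the argument to their numerators shows that they vanish identically, and Lemma A.3 concludes.

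For (b), there is one $c>0$ such that $\mathrm dJ_\xi-c\,\mathrm dJ$ vanishes at each $\pi_t$. Apply the argument with the $p+1$ parameters $(\xi,c)$.

For (c), the rational objectives of bounded degree form a family as in (b), parametrized by their coefficients. There are countably many degree bounds. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Call $(w,v)\in W^2$ *good* if $\dim(W+E_w+E_v)=3S-1$. If $w$ and $v$ are dependent, this dimension is at most $2S<3S-1$. If they are independent, it is at most $(S+1)+2S-2$, with equality exactly when

$$w_s,v_s\text{ are independent for every }s,\qquad W\cap(E_w+E_v)=\operatorname{span}(w,v). \tag{4}$$

Goodness is thus a maximal-rank condition. By (R), good pairs are dense in $W^2$.

Since the rankings agree and neither differential vanishes, $\mathrm dJ'=c(\pi)\,\mathrm dJ$ with $c$ smooth and positive. Advantages are centered, so (1) gives

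$$A'^\pi=\rho(\pi)A^\pi,\qquad\rho(\pi)=c(\pi)\,d^\pi/d'^\pi\in\mathbb R^S_{>0}. \tag{5}$$

Take $O$ and $\pi(w)$ from Lemma A.2(d). Define $\eta(w)=\log\rho(\pi(w))\in\mathbb R^S$ and $F(w)=e^{\eta(w)}w$. By Lemma A.2(b) and (5), $F(w)$ is a multiple of $A'^{\pi(w)}$. Hence $F$ and all its derivatives take values in $W'$. For $v\in W$,

$$\partial_vF=e^{\eta}\big(v+(\partial_v\eta)w\big),\qquad\partial_v^2F=e^\eta\Big(2(\partial_v\eta)v+\big(\partial_v^2\eta+(\partial_v\eta)^2\big)w\Big).$$

Fix a good pair $(w,v)$ with $w\in O$. We claim that $z\mapsto\partial_zF(w)$ is injective on $W$. An element of its kernel lies in $W\cap E_w$, which equals $\mathbb Rw$ by (4). Since $\eta$ is constant along rays, $\partial_wF(w)=F(w)\ne0$, and the claim follows.

As $\dim W'\le S+1=\dim W$, this map is onto $W'$. So there is $z\in W$ with $\partial_zF(w)=\partial_v^2F(w)$, which gives

$$z\in2(\partial_v\eta)v+E_w .$$

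By (4), $z=aw+bv$ for scalars $a,b$. Comparing coefficients of $v_s$ yields $2\partial_v\eta_s(w)=b$ for every $s$.

By density of good pairs, each difference $\eta_s-\eta_u$ has zero derivative on $O$. Hence $e^{\eta(w)}$ is a scalar multiple of a fixed positive state function $1/\kappa$. It follows that $\kappa^{-1}O\subset W'$, and therefore $W'=\kappa^{-1}W$. Since $\mathbf 1,r'\in W'$, we obtain $\kappa,\kappa r'\in W$.

For any $\pi$, the vector $\kappa^{-1}A^\pi\in W'$ is centered, so it is a multiple of $A'^\pi$. On the dense set of policies where no block of $A^\pi$ vanishes, (5) then gives $d'^\pi\propto\kappa d^\pi$. The formula for $x'^\pi$ follows by normalization and continuity.

Under (C), $\kappa$ is constant. Then $x'^\pi=x^\pi$ and $r'\in W$, so $J'=cJ+b$. The rankings agree, so $c>0$.

It remains to prove genericity. By (4), goodness of the pair $(\mathbf 1,r)$ implies both (R) and (C). It is a maximal-rank condition on a matrix that is polynomial in the model, so one example suffices.

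Take $\gamma=1/2$, $\mu$ uniform and $r(s,a)=1\{a=3\}$. Let action 1 stay in place and let action 2 lead to state 1. The map $z\mapsto(z(s,1)-z(s,2))_s$ vanishes on the $2S$-dimensional space $E_{\mathbf 1}+E_r$. It sends $\gamma P\Phi-\Phi$ to $\gamma(\Phi(s)-\Phi(1))_s$, so it has rank $S-1$ on $W_0$. The total dimension is therefore $3S-1$. ∎

For Theorem 5.3 we need coordinates on the set of equivalence classes. Let $\pi^0$ be the uniform policy, with $d^0=d^{\pi^0}$ and $P_0=P_{\pi^0}$. For $\pi=\pi^0+h$ define the $S\times S$ matrix

$$\Lambda(h)=\gamma\operatorname{diag}(d^0)\,(P_\pi-P_0)(I-\gamma P_0)^{-1}\operatorname{diag}(d^0)^{-1}.$$

Identify the zero-sum vectors in $\mathbb R^K$ with $\mathbb R^{K-1}$ through a rational basis. Row $s$ of $\Lambda$ is linear in $h_s$, so $\Lambda_{su}=\langle h_s,B_{su}\rangle$ for vectors $B_{su}\in\mathbb R^{K-1}$. Since $\Lambda d^0=0$, with $d^0$ read as a column,

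$$B_{sS}=-\sum_{u<S}q_uB_{su},\qquad q_u=d^0(u)/d^0(S). \tag{6}$$

Let $b=(b_s)_s=\mathrm dJ(\pi^0)\in\mathbb R^D$, and set

$$\zeta(\mathcal M)=\big((q_u)_{u<S},\ (B_{su})_{s\le S,\,u<S},\ b\big)\in\mathbb R^N,\qquad N=SD+S-1 .$$

**Lemma A.4.** *(a) Put $k=\mathbf 1^\top(I-\Lambda)^{-1}$ and $\nu=(I-\Lambda)^{-1}(\langle h_s,b_s\rangle)_s$. Then $\mathrm dJ(\pi^0+h)=\Gamma(\zeta,h)$, where*

$$\Gamma(\zeta,h)_s=k_s\Big(b_s+\sum_uB_{su}\nu_u\Big).$$

*(b) Two models are equivalent if and only if their coordinates $\zeta$ agree up to a positive rescaling of $b$.*

*(c) The map $\zeta$ is rational over $\mathbb Q$, and its image has nonempty interior.*

*Proof.* The matrix $I-\Lambda$ is similar to $(I-\gamma P_\pi)(I-\gamma P_0)^{-1}$, so it is invertible for every policy. From $d^\pi(I-\gamma P_\pi)=d^0(I-\gamma P_0)$ we get $d^\pi(s)/d^0(s)=k_s$. By Lemma A.2(a),

$$J(\pi)-J(\pi^0)=\langle x^\pi,A^{\pi^0}\rangle=\sum_sk_s\langle h_s,b_s\rangle .$$

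Differentiating gives (a).

These formulas show that $(q,B)$ determines all occupancy measures, and that $b$ then determines $J-J(\pi^0)$ linearly. Conversely, the occupancy measures determine $q$ and $B_{su}=\partial k_u/\partial h_s|_{h=0}$, and $J$ determines $b$. This proves (b).

For (c), rationality follows from the definitions. Take any positive distribution $d^0$, any $b$, and any sufficiently small $B$ satisfying (6). Represent the linear forms $B_{su}$ and $b_s$ by zero-sum vectors in $\mathbb R^K$. Set $\gamma=1/2$, $\mu=d^0$, and

$$P(u|s,a)=d^0(u)\Big(1+\frac{2B_{su}(a)}{d^0(s)}\Big),\qquad r(s,a)=\frac{b_s(a)}{d^0(s)}.$$

Every row of $P_0$ equals $d^0$, and $V^{\pi^0}=0$. Substitution shows that this model has the prescribed coordinates. ∎

When $b\ne0$, let $\bar\zeta$ denote $\zeta$ with $b$ divided by its first nonzero coordinate. One coordinate of $\bar\zeta$ equals $1$, so $\bar\zeta$ has $N-1$ free coordinates.

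**Lemma A.5.** *Let $K\ge3$, and normalize the first coordinate of $b$ to $1$. There are $h^{(0)},\dots,h^{(S)}\in\mathbb R^D$ such that the rational map*

$$\bar\zeta\ \mapsto\ \big([\Gamma(\bar\zeta,h^{(u)})]\big)_{u=0}^S\in(\mathbb P^{D-1})^{S+1}$$

*is regular, with injective differential, at some point of $\mathbb R^{N-1}$.*

*Proof.* The statement concerns a rational map, so the points we choose need not come from a model or from policies.

Let $e=(1,0,\dots,0)\in\mathbb R^{K-1}$. Write $B_{su}=(z_{su},n_{su})$ with $z_{su}\in\mathbb R$ and $n_{su}\in\mathbb R^{K-2}$. Take $h^{(0)}=0$. For $u=1,\dots,S$, let $h^{(u)}$ equal $e/u$ in state $u$ and zero elsewhere. The base point is:

- $q=0$, and $b_s=e$ for all $s$;
- $z_{su}=1$ if $s>u$, and $z_{su}=0$ otherwise;
- $n_{ss}\ne0$ for $s<S$, and all other $n_{su}=0$.

This is consistent with (6). Consider a tangent vector in the kernel of the differential, denoted by dots. Since $\Gamma(\bar\zeta,0)=b$, we have $\dot b=0$, so we may keep $b$ fixed.

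At $h^{(u)}$, only row $u$ of $\Lambda$ is nonzero. Put $c_u=u-z_{uu}$. Then $k_s=(c_u+z_{us})/c_u$ and $\nu_u=1/c_u$, while $\nu_s=0$ for $s\ne u$. Hence

$$c_u^2\,\Gamma(\bar\zeta,h^{(u)})_s=(c_u+z_{us})\,\big(c_u+z_{su},\ n_{su}\big).$$

For $s=u$ the first coordinate is the constant $u^2$. The projective class is therefore stationary only if all of the quantities

$$T_{us}=(c_u+z_{us})(c_u+z_{su}),\qquad(c_u+z_{us})\,n_{su}$$

are stationary. At the base point $c_u=u$. We eliminate the unknowns in turn.

1. For $s\ne u$ we have $n_{su}=0$ and $c_u+z_{us}>0$. For $s=u$, the factor $c_u+z_{uu}=u$ is constant. So all $\dot n_{su}=0$.
2. Differentiating (6) at $q=0$ gives $\dot B_{sS}=-\sum_{u<S}\dot q_uB_{su}$. For $s<S$, its $n$-component reads $0=-\dot q_sn_{ss}$. So $\dot q=0$, and hence $\dot z_{sS}=0$ for all $s\le S$.
3. For $s<S$, $\dot T_{Ss}=S\dot z_{Ss}$. So $\dot z_{Ss}=0$.
4. For $u<S$, $\dot T_{uS}=(2u+1)\dot c_u$. So $\dot z_{uu}=0$.
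5. For $u<s<S$, the equations $\dot T_{us}=\dot T_{su}=0$ read
$$(u+1)\dot z_{us}+u\,\dot z_{su}=0,\qquad(s+1)\dot z_{us}+s\,\dot z_{su}=0 .$$
Their determinant is $s-u\ne0$, so $\dot z_{us}=\dot z_{su}=0$.

Thus the tangent vector is zero. ∎

**Proof of Theorem 5.3.** Take a model whose free coordinates are algebraically independent over $\mathbb Q$ and which satisfies (R) and (C). Almost every model does.

By Lemma A.4(c) and (F2), the coordinates of $\zeta=\zeta(\mathcal M)$ are algebraically independent. In particular, no coordinate of $b$ vanishes, so every state matters. Apply Corollary 4.2 with $\mathbb K=\mathbb Q(\zeta)$. For almost every run,

$$\text{the coordinates of }\zeta,\pi_1,\dots,\pi_{S+2}\text{ are algebraically independent over }\mathbb Q. \tag{7}$$

Fix such a run for which the characterization (3) also holds.

*Part (b).* Let $\mathbb K_0=\mathbb Q(\pi_1,\dots,\pi_{S+1})$. Let $\mathbb L$ be generated over $\mathbb K_0$ by the ratios between coordinates of $\mathrm dJ(\pi_t)$, for each $t\le S+1$. By Lemma A.4(a), $\mathbb L\subset\mathbb K_0(\bar\zeta)$.

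By Lemma A.5, some $N-1$ of these ratios have a Jacobian determinant in $\bar\zeta$ that is a nonzero rational function of $(\bar\zeta,\pi_1,\dots,\pi_{S+1})$. Apply (F2) to these ratios together with the coordinates of the policies. With (7), this gives

$$\operatorname{trdeg}(\mathbb L/\mathbb K_0)=N-1 .$$

Let $\mathcal M'$ be any model that explains the first $S+1$ updates. Its return is nonconstant, so $b'\ne0$ by Lemma A.2(c). By (3) it produces the same ratios, so $\mathbb L\subset\mathbb K_0(\bar\zeta')$. The latter field has at most $N-1$ generators over $\mathbb K_0$. Therefore

$$\bar\zeta'\text{ is algebraic over }\mathbb L,\text{ and hence over }\mathbb K_0(\bar\zeta). \tag{8}$$

The set of all such $\bar\zeta'$ is thus countable. It is also semialgebraic, so it is finite. By Lemma A.4(b), each of its points corresponds to at most two classes.

*Part (a).* Suppose that $\mathcal M'$ also explains update $S+2$. The $2\times2$ minors of

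$$\big(\Gamma(\bar\zeta,\pi-\pi^0),\ \Gamma(\bar\zeta',\pi-\pi^0)\big)$$

are rational functions of $\pi$ that vanish at $\pi_{S+2}$. By (8), their coefficients lie in the algebraic closure of $\mathbb K_0(\bar\zeta)$. By (7), the coordinates of $\pi_{S+2}$ are algebraically independent over that closure. So the minors vanish identically.

Lemma A.3 shows that the two models have the same ranking, and Theorem 5.1 shows that they are equivalent.

*Part (c).* Let $\mathbb K_1=\mathbb Q(\pi_1,\dots,\pi_S)$, and let $\mathbb L_1$ be generated over $\mathbb K_1$ by the $SD$ coordinates of $\mathrm dJ(\pi_1),\dots,\mathrm dJ(\pi_S)$. The set

$$\{\zeta(\mathcal M'):\ \mathrm dJ'(\pi_t)=\mathrm dJ(\pi_t)\text{ for }t\le S\}$$

is semialgebraic over $\mathbb L_1$. It contains $\zeta$, whose transcendence degree over $\mathbb L_1$ is at least $N-SD=S-1\ge1$ by (7). By (F3), the set is infinite.

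The corresponding models produce the same first $S$ updates with the same rates. Distinct points of the set are inequivalent, because rescaling $b$ would rescale the nonzero vector $\mathrm dJ'(\pi_1)$.

*Part (d).* Put $m=S+2$. Let $Z$ be the set of tuples

$$\Big(\pi'_t,\ \mathrm dJ'(\pi'_t)\big/\|\mathrm dJ'(\pi'_t)\|\Big)_{t\le m},$$

taken over all $\pi'_t\in\Pi^\circ$ and all models with nonconstant return. This set is semialgebraic over $\mathbb Q$. By Lemma A.4(a), its dimension is at most $mD+N-1$.

By (F3), there is a semialgebraic map $\sigma$ over $\mathbb Q$ that assigns to each tuple a model producing it. Split $Z$ into finitely many $C^1$ submanifolds over $\mathbb Q$ on which $\sigma$ is $C^1$.

By the proof of (b) and by (7), the true tuple $z^*$ has transcendence degree $mD+N-1$. So it lies in no semialgebraic set over $\mathbb Q$ of smaller dimension. In particular, it lies in the frontier of none of the pieces. Near $z^*$, the set $Z$ is therefore a single $C^1$ submanifold, and $\sigma$ is Lipschitz there.

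Since $\nabla f(\theta_t)$ has rank $D$, equation (2) gives

$$\alpha_tg(\pi_t)=\big(\nabla f(\theta_t)\nabla f(\theta_t)^\top\big)^{-1}\nabla f(\theta_t)\,(\theta_{t+1}-\theta_t).$$

This computes the tuple by a formula that is smooth near the true parameters. The estimator evaluates that formula on its input to obtain $\hat z$, chooses a nearest point $z\in Z$, and returns $\sigma(z)$.

For small $\varepsilon$, a nearest point exists and $\|z-z^*\|\le2\|\hat z-z^*\|=O(\varepsilon)$. The output is thus within $O(\varepsilon)$ of $\sigma(z^*)$, which is equivalent to $\mathcal M$ by (a). ∎

**Proof of Theorem 5.5.** Fix a state $s$. The image of $W$ under $w\mapsto w_s$ contains $\mathbf 1$ and $r_s$. Since $\gamma>0$, it also contains every vector $P(u|s,\cdot)$. By hypothesis this image has dimension $S+1$. So $\dim W=S+1$, and $w\mapsto w_s$ is injective on $W$. In particular, no block of any advantage vanishes, and every state matters.

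Write $A_t=A^{\pi_t}$ and $d_t=d^{\pi_t}$. The advantages span $W$ by Lemma A.2(d), and $J$ is nonconstant. Each of the following conditions is therefore the nonvanishing of a nonzero rational function of the policies:

- $A_1,\dots,A_{S+1}$ is a basis of $W$;
- for a given $t$, replacing $A_t$ by $\mathbf 1$ in this list gives a basis of $W$;
- $J(\pi_1)\ne J(\pi_2)$.

By Corollary 4.2, all of them hold for almost every run. Thus $\mathbf 1=\sum_ta_tA_t$ with every $a_t\ne0$.

For each $s$, the vectors $U_t(s,\cdot)=\alpha_td_t(s)A_t(s,\cdot)$ are linearly independent. Step 1 of the algorithm therefore has the unique solution

$$c_t(s)=\frac{a_t}{\alpha_td_t(s)} .$$

Hence $\hat d_t=d_t$ and $\hat r=\alpha_1A_1\in\alpha_1r+W_0$.

Now let $\mathcal M'$ explain the updates, so that $U_t=\alpha'_td'_tA'_t$. The $A'_t$ are linearly independent, because their blocks at any one state are. They thus form a basis of $W'$, which contains $\mathbf 1$.

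The same computation gives $c_t(s)=a'_t/(\alpha'_td'_t(s))$, and $a'_t\ne0$ because $c_t(s)\ne0$. So $d'_t=d_t$. Each $A'_t$ is then a positive multiple of $A_t$, and $W'=W$.

Let $\mathcal Z=\{\gamma P\Phi-\Phi:\langle\mu,\Phi\rangle=0\}$, and define $\mathcal Z'$ in the same way for $\mathcal M'$. Both spaces have dimension $S-1$. By Lemma A.2(a) and $J(\pi_1)\ne J(\pi_2)$, the space $\mathcal Z$ consists of exactly those elements of $W$ that are orthogonal to $x^{\pi_1}$ and $x^{\pi_2}$. The two models share these two occupancy measures, so $\mathcal Z'\subset\mathcal Z$, and hence $\mathcal Z'=\mathcal Z$.

A vector of total mass one satisfies the flow equations of $\mathcal M$ exactly when it is orthogonal to $\mathcal Z$. Therefore $x'^\pi=x^\pi$ for every $\pi$. Finally,

$$J'(\pi)-J'(\pi_1)=\langle x^\pi,A'_1\rangle=\frac{\alpha_1}{\alpha'_1}\big(J(\pi)-J(\pi_1)\big),$$

so the two models are equivalent. ∎
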